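\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\pf}{\noindent\textbf{Proof.\ \ }}
\newcommand{\eop}{\quad$\blacksquare$\medskip}

\begin{document}

\title{\textbf{The Feedback Exponent and the Limits of Contraction in Reservoir Computing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
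The invariant measure of a reservoir driven by independent inputs is often obtained by showing that its Foias operator contracts a Wasserstein distance. This paper studies when that is possible if the metric on the state space may be chosen freely. We consider smooth driven systems on compact convex sets whose input has a smooth density and is embedded in the next state. We attach to them a feedback exponent $\kappa$, the smallest Lyapunov exponent that can be reached by non-anticipating corrections of the input. The Foias operator is a contraction for some metric comparable to a power of the Euclidean distance if and only if all its orbits converge to one measure and $\kappa<0$. If the orbits converge and a transversality and an irreducibility condition hold, then $\kappa>0$ is an obstruction that no change of metric or of parametrization removes: no lower semicontinuous metric gives a contraction, no adapted coupling synchronizes two distinct states, no driven system with the same Foias operator has the echo state property, and the filtration of the states is not standard in the sense of Vershik. These four obstructions occur on an open set of uniformly ergodic planar systems with scalar input. We also construct a uniformly ergodic $\tanh$ echo state network that has no contracting lower semicontinuous metric and shares its Foias operator with no system that has the echo state property.
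\end{abstract}

\section{Introduction}

A system that is forced by a random signal can forget its initial condition in two senses. Two trajectories that receive the same signal may approach each other. Alternatively, two ensembles of trajectories may approach the same distribution while their members stay apart. The first kind of forgetting is the basis of {\bf reservoir computing} \cite{Jaeger}. There one works with a {\bf driven system} $x_{t+1}=g(u_t,x_t)$ and asks for the {\bf echo state property}: each bi-infinite input should be compatible with exactly one state sequence. When the inputs are independent with law $\theta$, the second kind is governed by the {\bf Foias operator} \cite{LM}, which maps the law of $x_t$ to the law of $x_{t+1}$.

Manjunath and Ortega \cite{MO} connected the two levels. They showed that if $g$ is a {\bf stochastic contraction}, that is, if it shrinks distances on average over $\theta$, then its Foias operator contracts the Wasserstein distance. Banach's theorem then gives a unique invariant measure and controls its dependence on $\theta$. The method was developed further in \cite{OR}, and \cite{MO} ends by asking how stochastic contractivity is related to the echo state property for typical inputs.

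Two things in this method are a matter of choice. One is the metric. The other is the map $g$, since many driven systems have the same Foias operator. A failure of contractivity, or of the echo state property, might therefore reflect only a poor choice. This leads to two questions. {\bf (i)} When is there {\it some} metric for which the Foias operator is a contraction? Is it enough that all its orbits converge exponentially fast to one measure? {\bf (ii)} If they do converge, is there always {\it some} reservoir with the same Foias operator that has the echo state property?

We approach both questions through one number. Along a trajectory put $A_t=D_xg(u_t,x_t)$ and $B_t=D_ug(u_t,x_t)$. The Lyapunov exponent $\lambda$ is the growth rate of the solutions of $\delta_{t+1}=A_t\delta_t$. Transport of measures has more freedom, because a small displacement of the input hardly changes its law. The relevant equation is
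\begin{equation}\label{variational}
\delta_{t+1}=A_t\delta_t+B_tv_t,
\end{equation}
where the correction $v_t$ may depend on $u_0,\dots,u_t$ but not on later inputs. The {\bf feedback exponent} $\kappa\le\lambda$ is the smallest growth rate that such corrections achieve. Our results concern {\bf regular} systems (Definition \ref{def:regular}): they are smooth, their input and state spaces are compact and convex, and their input has a smooth density and is embedded in the next state. We prove the following.

\begin{itemize}
\item The Foias operator of a regular system contracts the Wasserstein distance of some metric comparable to a power of the Euclidean one {\bf if and only if} its orbits converge to a single measure and $\kappa<0$ (Theorem \ref{thm:contraction}). This applies to all $\tanh$ echo state networks with an injective input matrix and such inputs. It covers systems with $\lambda>0$.

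\item Suppose that the orbits converge and that the system is also transversal and irreducible (Definitions \ref{def:transversal} and \ref{def:irreducible}). Then, apart from the critical value $\kappa=0$, {\bf the sign of $\kappa$ decides} whether any lower semicontinuous metric gives a contraction, whether two copies of the reservoir can be synchronized without anticipation, and whether the filtration of the states is standard. If $\kappa>0$, no driven system with the same Foias operator has the echo state property, even for almost every input (Theorem \ref{thm:dichotomy}).

\item The obstruction is {\bf compatible with exponential convergence in total variation}. It occurs on an open set of planar systems with scalar input (Theorem \ref{thm:planar}) and for a $\tanh$ echo state network (Theorem \ref{thm:esn}). Hence exponential convergence is not enough in {\bf (i)}, and the answer to {\bf (ii)} is negative.
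\end{itemize}

Several ingredients have a history. Contraction on average for a small power of the distance, deduced from a negative Lyapunov exponent, goes back to Le Page \cite{LePage}; see also \cite{DF}. Wasserstein contractivity is positive curvature in the sense of Ollivier \cite{Ollivier}. Displacing the noise to stabilize a linearized equation is central in \cite{HM,KNS}. There the displacement may anticipate within a time block, and the conclusion concerns the transition over a whole block. Our passage from local to global contraction follows the weak Harris theorem \cite{HMS}, and the final metric is built by dynamic programming, as bisimulation metrics are \cite{FPP}. That random coefficients can make a linear system impossible to stabilize is the uncertainty threshold principle \cite{AKG}, and the control capacity of \cite{RS} is a scalar relative of $\kappa$. Our irreducibility theorem is a controlled analogue of a theorem of Furstenberg and Kifer \cite{FK}. Negative moments of the two-point motion were used in \cite{BS88}.

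On the negative side, Doukhan and Truquet \cite{DT} give uniformly ergodic autoregressions that are not causal functions of their {\it natural} innovations. The examples below resist every choice of innovations. Markovian couplings can be slow for rapidly mixing finite chains \cite{KR}, and non-standard filtrations have been known since the work of Vershik; see \cite{Vershik,ES,HH,CL}. We know of no earlier non-standard filtration generated by a smooth, finite-dimensional, uniformly ergodic chain.

Section \ref{sec:prelim} fixes the setup. Section \ref{sec:exponent} introduces the feedback exponent and a lower companion $\kappa_-$, and proves that they coincide for irreducible systems. Section \ref{sec:main} contains the contraction and repulsion theorems and combines them. Section \ref{sec:examples} constructs the examples, and Section \ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

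\noindent{\bf The setup.} The input space $U\subset\R^d$ and the state space $X\subset\R^N$ are compact convex sets with non-empty interior. The inputs $u_t$ are independent with law $\theta$, and $x_{t+1}=g(u_t,x_t)$. We write $\E_x$ when $x_0=x$. The letter $C$ denotes finite constants that may change from line to line.

\begin{definition}\label{def:regular}
The system $(g,\theta)$ is {\bf regular} if $g:U\times X\to X$ is the restriction of a $C^2$ map, $\theta$ has a density that is positive and $C^1$ in the interior of $U$, and there is $c_0>0$ such that
\begin{equation}\label{embedding}
|g(u,x)-g(u',x)|\ge c_0|u-u'|\quad\mbox{for all $u,u'\in U$ and $x\in X$.}
\end{equation}
\end{definition}

We put $A=D_xg$ and $B=D_ug$, and fix a bound $\Lambda\ge1$ for their operator norms. By \eqref{embedding}, $|Bv|\ge c_0|v|$. An {\bf echo state network} $g(u,x)=\tanh(\mathsf Ax+\mathsf Cu+\mathsf b)$ on $[-1,1]^N$, with $\tanh$ acting componentwise, satisfies \eqref{embedding} whenever $\mathsf C$ is injective.

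\medskip
\noindent{\bf The Foias operator.} Let $P_x$ be the law of $g(u,x)$ under $\theta$. The Foias operator is $P\nu=\int P_x\,d\nu(x)$. It is weakly continuous, so it has an invariant measure. We call $P$ {\bf asymptotically stable} if there is $\mu$ such that $P^t\nu\to\mu$ weakly for every probability measure $\nu$. Then $\mu$ is the only invariant measure of each power of $P$. The system is {\bf uniformly ergodic} if the convergence is exponential in total variation, uniformly in $\nu$. By Doeblin's theorem this holds if, for some $m$, the $m$-step transition probabilities dominate a common non-zero measure.

\medskip
\noindent{\bf Adapted couplings and Wasserstein distances.} An {\bf adapted coupling} is a process $(x_t,y_t)$, adapted to a filtration $(\mathcal F_t)$, such that the conditional laws of $x_{t+1}$ and $y_{t+1}$ given $\mathcal F_t$ are $P_{x_t}$ and $P_{y_t}$. For a regular system, \eqref{embedding} recovers inputs with $x_{t+1}=g(u_t,x_t)$ and $y_{t+1}=g(u'_t,y_t)$. Each of them has conditional law $\theta$.

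For a lower semicontinuous metric $\rho$ on $X$, let $W_\rho(\nu,\nu')$ be the infimum of $\int\rho$ over the couplings of $\nu$ and $\nu'$. The discrete metric, which gives total variation, is allowed. An optimal coupling of $P_x$ and $P_y$ can be chosen as a Borel function of $(x,y)$ \cite[Proposition 7.33]{BeSh}. Therefore $P$ is $c$-Lipschitz for $W_\rho$ if and only if $W_\rho(P_x,P_y)\le c\rho(x,y)$ for all $x,y$. In that case each pair $(x,y)$ is the starting point of a Markovian adapted coupling with
\begin{equation}\label{optimal}
\E\rho(x_t,y_t)\le c^t\rho(x,y),\qquad t\ge0.
\end{equation}
We call $\rho$ a {\bf H\"older metric} if $C^{-1}|x-y|^s\le\rho(x,y)\le C|x-y|^s$ for some $s\in(0,1]$.

\medskip
\noindent{\bf Standard filtrations.} A filtration indexed by $t\le0$ is {\bf standard} if it can be immersed in the filtration of a sequence of independent random variables. We only use the following characterization, which is the equivalence of standardness and I-cosiness \cite{ES}. The filtration of a stationary chain $\mathbf x=(x_t)_{t\le0}$ is standard if and only if, for every $\R^k$-valued measurable function $f$ and every $\epsilon>0$, there is an adapted coupling $(\mathbf x,\mathbf y)$ of two copies of the chain whose pasts up to some time are independent and for which $\Prob(|f(\mathbf x)-f(\mathbf y)|>\epsilon)<\epsilon$.

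\section{The feedback exponent}\label{sec:exponent}

All systems in this section are regular. A {\bf control} is a sequence of bounded Borel functions $K_t=K_t(u_0,\dots,u_t)$ with values in the $d\times N$ matrices. It determines the matrix version of \eqref{variational}:
\[
J_0=I,\qquad J_{t+1}=A_tJ_t+B_tK_t.
\]

\begin{definition}
Let $\Phi_n(x)=\inf_K\E_x\log\|J_n\|\in[-\infty,n\log\Lambda]$. The {\bf feedback exponent} is
\[
\kappa=\inf_{n\ge1}\frac1n\sup_{x\in X}\Phi_n(x).
\]
\end{definition}

\begin{lemma}\label{lem:subadditive}
Each $\Phi_n$ is upper semicontinuous, and $\Phi_{n+m}(x)\le\Phi_n(x)+\E_x\Phi_m(x_n)$. If $P$ is asymptotically stable with limit $\mu$, then
\begin{equation}\label{average}
\kappa=\inf_{n\ge1}\frac1n\int\Phi_n\,d\mu .
\end{equation}
\end{lemma}

\pf For a fixed control $K$, the function $\phi_K(x)=\E_x\log\|J_m\|$ is upper semicontinuous by Fatou's lemma. So is the infimum $\Phi_m$, and by the Lindel\"of property $\Phi_m=\inf_i\phi_{K^i}$ for a countable family. Use any control up to time $n$. Then use the shifted control $K^i$, multiplied on the right by $J_n$, where $i\le j$ minimizes $\phi_{K^i}(x_n)$. This gives
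\[
\Phi_{n+m}(x)\le\E_x\log\|J_n\|+\E_x\min_{i\le j}\phi_{K^i}(x_n),
\]
and the stated inequality follows as $j\to\infty$.

The inequality $\ge$ in \eqref{average} is clear. For the other one, let $z_k$ maximize $\Phi_{km}$ and put $\nu_k=\frac1k\sum_{j<k}P^{jm}\delta_{z_k}$. Then $m\kappa\le\Phi_{km}(z_k)/k\le\int\Phi_m\,d\nu_k$. Every limit point of $(\nu_k)$ is $P^m$-invariant, so $\nu_k\to\mu$. Upper semicontinuity gives $m\kappa\le\int\Phi_m\,d\mu$. \eop

Taking $K=0$ in \eqref{average} shows that $\kappa$ is at most the top Lyapunov exponent $\lambda$ of $\mu$. The gap can be infinite.

\begin{example}[{\bf Fully driven systems and delay lines}]\label{ex:delay}
If $d=N$, the control $K_0=-B_0^{-1}A_0$ gives $J_1=0$, so $\kappa=-\infty$. For a delay line $g(u,x)=(f(x)+u,x^{(1)},\dots,x^{(N-1)})$ one can cancel the first row of $J_t$ at every step. Then $J_N=0$, and again $\kappa=-\infty$. For instance, let $g(u,x)=u+\frac12\sin(\omega x)$ with $u$ uniform on $[-1,1]$. This system is uniformly ergodic and $\mu$ has density at most $1/2$. Hence $\lambda\ge\log\omega-C$ for $\omega\ge1$, while $\kappa=-\infty$.
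\end{example}

\noindent{\bf The lower exponent.} The exponent $\kappa$ refers to the direction that is hardest to stabilize. To rule out all couplings we need the easiest direction. We also need to exclude that two distinct states can be merged in a single step.

\begin{definition}\label{def:transversal}
The system is {\bf transversal} if there are $a,C>0$ such that, for all $x\ne y$ and $\epsilon>0$,
\begin{equation}\label{transversal}
\theta\big\{u:\dist\big(g(u,x),g(U,y)\big)\le\epsilon|x-y|\big\}\le C\epsilon^a.
\end{equation}
\end{definition}

In the rest of the section the system is transversal. For every $x\in X$ and every $e$ in the unit sphere $\mathbb S$ we then have
\begin{equation}\label{smallball}
\theta\big\{u:\dist\big(A(u,x)e,\im B(u,x)\big)<\epsilon\big\}\le C\epsilon^a .
\end{equation}
Indeed, let $x$ and $u$ be interior points with $|Ae+Bv|<\epsilon$. Then $|g(u+\eta v,x+\eta e)-g(u,x)|<\epsilon\eta$ for all small $\eta>0$, and Fatou's lemma applies to \eqref{transversal}. The distance in \eqref{smallball} is continuous because $B$ has full rank, so Fatou's lemma also extends the bound to boundary points $x$.

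Let $\mathcal H$ be the set of functions $F(x,\delta)=\log|\delta|+\psi(x,\delta/|\delta|)$ with $\psi$ continuous on $X\times\mathbb S$, where $F(x,0)=-\infty$. Define the {\bf Bellman operator}
\[
(TF)(x,\delta)=\int_U\inf_{v\in\R^d}F\big(g(u,x),A(u,x)\delta+B(u,x)v\big)\,d\theta(u).
\]
For $\delta\in\mathbb S$ the infimum is attained in a ball whose radius depends only on $\sup|\psi|$, since $|Bv|\ge c_0|v|$. The integrand is thus continuous with values in $[-\infty,\infty)$. It is bounded above, and it is uniformly integrable by \eqref{smallball}. Hence $T$ maps $\mathcal H$ into itself. It is monotone and concave, and it commutes with the addition of constants.

Put $F_0=\log|\delta|$, $F_n=T^nF_0$ and $m_n=\min_{X\times\mathbb S}F_n$. From $F_n\ge F_0+m_n$ we get $m_{n+k}\ge m_n+m_k$. The {\bf lower feedback exponent} is the finite number
\begin{equation}\label{lower}
\kappa_-=\lim_{n\to\infty}\frac{m_n}n=\sup_{n\ge1}\frac{m_n}n\ \ge\ m_1=\min_{(x,e)\in X\times\mathbb S}\int_U\log\dist(Ae,\im B)\,d\theta .
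\end{equation}
For any control and any $e\in\mathbb S$, the process $F_{n-t}(x_t,J_te)$ is a submartingale. So $m_n\le\Phi_n(x)$ for all $x$. Since $\sup_x\Phi_n$ is subadditive, $\kappa_-\le\kappa$.

\medskip
\noindent{\bf Irreducibility.} The two exponents can differ, as they do for a product of unrelated systems with different exponents. We now show that a difference always comes from an invariant family of subspaces.

\begin{definition}\label{def:irreducible}
A family of linear subspaces $\mathcal E(x)\subset\R^N$, $x\in X$, whose graph is an analytic set is {\bf invariant} if, for all $x$,
\begin{equation}\label{invariant}
\mathcal E(x)=\big\{\delta: A(u,x)\delta\in\mathcal E(g(u,x))+\im B(u,x)\ \mbox{for $\theta$-almost every $u$}\big\}.
\end{equation}
An asymptotically stable system is {\bf irreducible} if every invariant family equals $\{0\}$ $\mu$-almost everywhere or equals $\R^N$ $\mu$-almost everywhere.
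\end{definition}

\begin{theorem}[{\bf Equality of the exponents}]\label{thm:equality}
If a regular system is transversal, asymptotically stable and irreducible, then $\kappa_-=\kappa$.
\end{theorem}

\pf Let $\mathcal V$ be the Polish space of sequences of measurable functions $v_t(u_0,\dots,u_t)\in\R^d$, not necessarily bounded, with termwise convergence in probability. Let $\mathcal S$ be the set of $(x,\delta,v)\in X\times\R^N\times\mathcal V$ for which the solution of \eqref{variational} with $x_0=x$ and $\delta_0=\delta$ satisfies
\begin{equation}\label{slow}
\limsup_{t\to\infty}\tfrac1t\log|\delta_t|\le\kappa_-\quad\mbox{almost surely.}
\end{equation}
Define $\mathcal E(x)=\{\delta:(x,\delta,v)\in\mathcal S\mbox{ for some }v\}$. We proceed in three steps.

{\bf Step 1. $\mathcal E$ is an invariant family.} Sums and multiples of adapted sequences are adapted, so each $\mathcal E(x)$ is a linear subspace. Condition \eqref{slow} says that, for all rational $b>\kappa_-$ and $p>0$, there is an integer $R$ with $\Prob(\max_{t\le n}|\delta_t|e^{-bt}>R)\le p$ for all $n$. Hence $\mathcal S$ is Borel and the graph of $\mathcal E$ is analytic.

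The inclusion $\subset$ in \eqref{invariant} follows by conditioning on $u_0$. Conversely, let $\delta$ belong to the right-hand side. For almost every $u$ there are $v_0\in\R^d$ and $v'\in\mathcal V$ with $(g(u,x),A\delta+Bv_0,v')\in\mathcal S$. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris} they can be chosen measurably in $u$. Using $v_0$ and then $v'$ shows that $\delta\in\mathcal E(x)$.

{\bf Step 2. $\mathcal E\ne\{0\}$ on a set of positive measure.} Start at a point of $X\times\mathbb S$ where $F_n=m_n$. At each time $t<n$ use a Borel minimizer $v_t$ in the definition of $F_{n-t}=TF_{n-t-1}$. Then $\E\log|\delta_n|=m_n$. Put $e_t=\delta_t/|\delta_t|$ and $w_t=v_t/|\delta_t|$, and let $Q_n$ be the average over $t<n$ of the laws of $(x_t,e_t,u_t,w_t)$. With
\[
\ell(x,e,u,w)=\log|A(u,x)e+B(u,x)w|
\]
we have $\int\ell\,dQ_n=m_n/n$. Under $Q_n$ the variable $u$ has law $\theta$ and is independent of $(x,e)$. By \eqref{smallball}, the negative part of $\ell$ is uniformly integrable. Since $\ell\to\infty$ uniformly as $|w|\to\infty$, the sequence $(Q_n)$ is tight. A limit point $Q$ has the same independence property and satisfies $\int\ell\,dQ\le\kappa_-$.

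The update map $(x,e,u,w)\mapsto\big(g(u,x),(Ae+Bw)/|Ae+Bw|\big)$ is continuous $Q$-almost everywhere, by \eqref{smallball}. The image of $Q_n$ under this map is within $2/n$ of the $(x,e)$-marginal of $Q_n$ in total variation. So the map sends $Q$ to its own $(x,e)$-marginal $\nu$. Drawing $w_t$ from the conditional law of $w$ given $(x,e,u)=(x_t,e_t,u_t)$, with auxiliary variables independent of the inputs, we obtain a Markov chain $(x_t,e_t)$ with stationary law $\nu$. The $X$-marginal of $\nu$ is $P$-invariant, hence equal to $\mu$.

By Birkhoff's theorem, $\frac1t\log|\delta_t|$ converges almost surely along this chain to a limit of mean at most $\kappa_-$. The limit is shift-invariant, so for a stationary Markov chain it is almost surely a function of $(x_0,e_0)$. Thus \eqref{slow} holds for a set of initial conditions of positive $\nu$-measure. For each of them, Fubini's theorem allows us to fix the auxiliary variables. This gives $e_0\in\mathcal E(x_0)$.

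{\bf Step 3. Conclusion.} By irreducibility, $\mathcal E(x)=\R^N$ for $\mu$-almost every $x$. Fix such an $x$ and use the sequences associated with a basis as the columns of matrices $K_t$. Then $\limsup\frac1t\log\|J_t\|\le\kappa_-$ almost surely. The same holds for $K_t$, because $c_0\|K_t\|\le\|J_{t+1}\|+\Lambda\|J_t\|$.

Given $b>\kappa_-$ and $p>0$, choose $R$ such that, with probability at least $1-p$, both norms are at most $Re^{bt}$ for all $t$. Set the matrices $K_t$ to zero from the first time that $\|K_t\|>Re^{bt}$. The result is a control. For it, $\|J_n\|\le Re^{bn}$ with probability at least $1-p$, and $\|J_n\|\le C_Re^{C_bn}$ always. Therefore $\limsup\Phi_n(x)/n\le b+p(C_b+|b|)$. Let $p\to0$ and then $b\to\kappa_-$. Fatou's lemma and \eqref{average} give $\kappa\le\kappa_-$. \eop

When the input misses only one direction, irreducibility follows from the non-vanishing of a determinant.

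\begin{proposition}\label{prop:twist}
Consider a regular, transversal, asymptotically stable system with $d=N-1$ and with $\mu$ absolutely continuous. Suppose that the map $\Psi(u,x)=(g(u,x),\im B(u,x))$, from $U\times X$ to the product of $\R^N$ with the space of hyperplanes, has non-zero Jacobian almost everywhere. Then the system is irreducible.
\end{proposition}

\pf Let $\mathcal E$ be invariant. By \eqref{smallball} and \eqref{invariant}, if $\mathcal E(x)\ne\{0\}$ then $\mathcal E(g(u,x))\ne\{0\}$ for almost every $u$. Since $\mu$ is the only invariant measure, the set $\{\mathcal E\ne\{0\}\}$ has measure $0$ or $1$. In the second case choose a Borel function $\xi$ with $0\ne\xi(z)\in\mathcal E(z)$ for $\mu$-almost every $z$. The pairs $(z,\Pi)$ with $0\ne\xi(z)\in\Pi$ form a Lebesgue null set, while $\Psi_*(\theta\otimes\mu)$ is absolutely continuous. Hence $\mathcal E(g(u,x))+\im B(u,x)=\R^N$ almost everywhere. By \eqref{invariant}, $\mathcal E=\R^N$ almost everywhere. \eop

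\section{Contraction and repulsion for Foias operators}\label{sec:main}

\subsection{Negative exponents and contractive Foias operators}

The first main result needs neither transversality nor irreducibility.

\begin{theorem}[{\bf Contraction}]\label{thm:contraction}
For a regular system the following statements are equivalent:
\begin{description}
\item[(i)] There is a H\"older metric $\rho$ for which $P$ is a strict contraction of $W_\rho$.
\item[(ii)] $P$ is asymptotically stable and $\kappa<0$.
\end{description}
\end{theorem}

\pf We first prove that {\bf (ii)} implies {\bf (i)}, in four steps.

{\bf Step 1. Finitely many smooth controls.} Choose $n$ with $\Phi_n<0$ on $X$. For each $x$ there is a control with $\E_x\log\|J_n\|<0$. Approximate each $K_t$, boundedly and almost everywhere, by smooth functions with compact support in the interior of $U^{t+1}$. By Fatou's lemma we may assume that $K_t$ itself is of this form.

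As $s\downarrow0$, $(\|J_n\|^s-1)/s$ decreases to $\log\|J_n\|$. So $\E_x\|J_n\|^s<1$ for small $s$. This inequality persists near $x$, and by Jensen's inequality it persists when $s$ is decreased. By compactness there are $s\in(0,1)$, $\gamma_0<1$ and finitely many smooth controls such that each $x$ has one of them with $\E_x\|J_n\|^s\le\gamma_0$.

{\bf Step 2. Nearby states.} Let $h=y-x$ be small, and take the control assigned to $x$. Given $u_0,\dots,u_{t-1}$, put
\[
\tau_t(u)=u+K_t(u_0,\dots,u_{t-1},u)h .
\]
This is a diffeomorphism of the interior of $U$. It equals the identity outside a fixed compact set and is $O(|h|)$-close to it in $C^1$. If $p$ and $q$ are the densities of $\theta$ and $(\tau_t)_*\theta$, then $\int|p-q|\le C|h|$.

Draw $u_t$ with law $\theta$. With probability $\min(1,p/q)$, evaluated at $\tau_t(u_t)$, put $u'_t=\tau_t(u_t)$. Otherwise declare a failure and draw $u'_t$ from the normalization of $(p-q)^+$. After the first failure use $u'_t=u_t$. Each $u'_t$ has conditional law $\theta$, so this defines an adapted coupling for $n$ steps.

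A failure has probability at most $C|h|$. If there is none, Taylor's formula gives $|y_t-x_t-J_th|\le C|h|^2$ for $t\le n$. Since $s<1$, there are $\epsilon>0$ and $\gamma_1<1$ such that, for $|h|\le\epsilon$,
\begin{equation}\label{near}
\max_{t\le n}\E|y_t-x_t|^s\le C|h|^s,\qquad
\E|y_n-x_n|^s\le\gamma_0|h|^s+C|h|^{2s}+C|h|\le\gamma_1|h|^s .
\end{equation}

{\bf Step 3. All states.} Put $\rho_*(x,y)=\min\{1,|x-y|^s/\epsilon^s\}$. If $|x-y|>\epsilon$, use independent inputs. Then $\E\rho_*(x_m,y_m)$ converges to $\int\rho_*\,d(\mu\otimes\mu)<1$ as $m\to\infty$, and for fixed $m$ it is continuous in $(x,y)$.

Together with \eqref{near} and compactness, this gives $n_0$ and $\gamma<1$ with the following property. From every pair $(x,y)$ there is an adapted coupling of length $m=m(x,y)\le n_0$, depending measurably on the pair, such that
\[
\E\rho_*(x_m,y_m)\le\gamma\rho_*(x,y),\qquad \sum_{t<m}\E|x_t-y_t|^s\le C\rho_*(x,y).
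\]
Concatenate these couplings, and choose $c<1$ with $\gamma c^{-n_0}<1$. Summing block by block, we get
\begin{equation}\label{discounted}
\sum_{t\ge0}c^{-t}\,\E|x_t-y_t|^s\le C\sum_{k\ge0}c^{-(k+1)n_0}\gamma^k\rho_*(x,y)\le C|x-y|^s.
\end{equation}

{\bf Step 4. The metric.} Let $\rho_0=0$ and
\[
\rho_{k+1}(x,y)=|x-y|^s+c^{-1}W_{\rho_k}(P_x,P_y).
\]
By induction, the $\rho_k$ are increasing pseudometrics, and along every adapted coupling
\[
\rho_k(x_t,y_t)\le\E\Big[\sum_{j<k}c^{-j}|x_{t+j}-y_{t+j}|^s\,\Big|\,\mathcal F_t\Big].
\]
By \eqref{discounted}, $\rho_k\le C|x-y|^s$. The $\rho_k$ are therefore equicontinuous and converge uniformly to a H\"older metric $\rho$. It satisfies $\rho(x,y)=|x-y|^s+c^{-1}W_\rho(P_x,P_y)$, so $W_\rho(P_x,P_y)\le c\rho(x,y)$.

\medskip
We now prove that {\bf (i)} implies {\bf (ii)}. Let $s$ be the exponent of $\rho$ and let $c\in(0,1)$ be a contraction constant. Asymptotic stability follows from Banach's theorem. Fix $x\in X$, a vector $e$ with $x+e\in X$, and $\epsilon\in(0,1)$. Start the coupling \eqref{optimal} from $x$ and $y=x+\epsilon e$. We realize $u'_t$ as a function of $(x_t,y_t,u_t,\zeta_t)$, where the $\zeta_t$ are independent of each other and of the inputs $u_j$. We have $\E|y_t-x_t|^s\le Cc^t\epsilon^s$. By \eqref{embedding},
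\[
c_0|u'_t-u_t|\le|y_{t+1}-x_{t+1}|+\Lambda|y_t-x_t|.
\]
So $v_t=(u'_t-u_t)/\epsilon$ satisfies $\E|v_t|^s\le Cc^t$.

Let $R\ge1$. Set $v_t$ to zero from the first time that $|v_t|>R$, and solve \eqref{variational} with $\delta_0=e$. If no truncation occurs before time $n$, then $|y_n-x_n-\epsilon\delta_n|\le C_{n,R}\epsilon^2$. A truncation has probability at most $CR^{-s}$, and in any case $|\delta_n|\le C_nR$. Hence
\[
\E|\delta_n|^{s/2}\le Cc^{n/2}+(C_{n,R}\epsilon)^{s/2}+C_nR^{-s/2}.
\]
Choose $R$ large, then $\epsilon$ small, and then fix the $\zeta_t$ by Fubini's theorem. We obtain bounded Borel functions $v_t(u_0,\dots,u_t)$ with $\E|\delta_n|^{s/2}\le Cc^{n/2}$, where $C$ does not depend on $n$, $x$ or $e$.

The set $X$ contains points $z$ and $z+re_i$, $i=1,\dots,N$, where $r>0$ and $(e_i)$ is the standard basis. Apply the last bound to $e=z-x$ and to $e=z+re_i-x$, subtract, and divide by $r$. This gives the columns of a control with $\E_x\|J_n\|^{s/2}\le Cc^{n/2}$. By Jensen's inequality $\Phi_n\le C+(n/s)\log c$, so $\kappa\le(\log c)/s<0$. \eop

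In particular, every asymptotically stable regular system in Example \ref{ex:delay} has a contractive Foias operator, however large $\lambda$ is. The stability conclusions sought in \cite{MO} hold whenever $\kappa<0$, in the following form. Here $W_1$ is the Euclidean Wasserstein distance.

\begin{corollary}\label{cor:holder}
Let a regular system be asymptotically stable with $\kappa<0$. There are $s\in(0,1]$, $c<1$ and $C$ such that $W_1(P^t\nu,\mu)\le Cc^t$ for all $\nu$. Moreover, $W_1(\mu,\mu')\le CW_1(\theta,\theta')^s$ for every law $\theta'$ on $U$ and every invariant measure $\mu'$ of $(g,\theta')$.
\end{corollary}

\pf Take $\rho$ from Theorem \ref{thm:contraction} and note that $W_1\le CW_\rho$. This gives the first claim. If $P'$ is the Foias operator of $(g,\theta')$, then $(1-c)W_\rho(\mu,\mu')\le W_\rho(P\mu',P'\mu')$. Coupling the inputs optimally bounds the right-hand side by $CW_1(\theta,\theta')^s$. \eop

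\subsection{Positive exponents and repulsion}

We next show that a positive lower exponent pushes trajectories apart, no matter how the inputs are coupled.

\begin{theorem}[{\bf Repulsion}]\label{thm:repulsion}
Consider a regular transversal system with $\kappa_->0$. There are $s,C>0$ and $\gamma<1$ such that every adapted coupling with $x_0\ne y_0$ satisfies
\begin{equation}\label{repulsion}
\E\big[|x_t-y_t|^{-s}\,\big|\,\mathcal F_0\big]\le C\big(1+\gamma^t|x_0-y_0|^{-s}\big),\qquad t\ge0.
\end{equation}
The bound remains true if the inputs $u'_t\in U$ of the second copy are arbitrary $\mathcal F_{t+1}$-measurable variables, whatever their law.
\end{theorem}

\pf Choose $n$ with $\eta=m_n/n>0$, and put $F=\frac1n\sum_{k<n}F_k\in\mathcal H$. By concavity,
\begin{equation}\label{subsolution}
TF\ge F+\tfrac1n(F_n-F_0)\ge F+\eta .
\end{equation}
For $x\ne y$ define
\[
Z(x,y,u)=\min_{u'\in U}F\big(g(u,x),g(u',y)-g(u,x)\big)-F(x,y-x).
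\]
The choice $u'=u$ shows that $Z\le C$. Also $Z\ge\log\big(\dist(g(u,x),g(U,y))/|x-y|\big)-C$. By transversality,
\begin{equation}\label{expmoment}
\sup_{x\ne y}\int e^{a|Z|/2}\,d\theta<\infty .
\end{equation}

We claim that there is $r>0$ such that $\int Z\,d\theta\ge\eta/2$ whenever $0<|x-y|\le r$. Otherwise the inequality fails along pairs $(z_k,z_k+\epsilon_ke_k)$ with $z_k\to x$, $\epsilon_k\downarrow0$ and $e_k\to e$ in $\mathbb S$. Fix $u$ and let $u'_k$ be minimizers. Since $Z\le C$, we have $|g(u'_k,z_k+\epsilon_ke_k)-g(u,z_k)|\le C\epsilon_k$. Then $|u'_k-u|\le C\epsilon_k$ by \eqref{embedding}. Along any subsequence on which $(u'_k-u)/\epsilon_k$ converges to some $v$,
\[
\epsilon_k^{-1}\big(g(u'_k,z_k+\epsilon_ke_k)-g(u,z_k)\big)\longrightarrow A(u,x)e+B(u,x)v .
\]
Therefore
\[
\liminf_kZ(z_k,z_k+\epsilon_ke_k,u)\ge\inf_vF\big(g(u,x),Ae+Bv\big)-F(x,e).
\]
Fatou's lemma applies because of \eqref{expmoment}. With \eqref{subsolution} it gives $\liminf_k\int Z\,d\theta\ge\eta$, which proves the claim.

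Now use $e^{-sZ}\le1-sZ+s^2Z^2e^{s|Z|}$ and \eqref{expmoment}. For a small $s>0$ we obtain $\int e^{-sZ}d\theta\le\gamma<1$ when $|x-y|\le r$, and $\int e^{-sZ}d\theta\le C$ for all $x\ne y$. The function $H(x,y)=e^{-sF(x,y-x)}$ is comparable to $|x-y|^{-s}$, so it is bounded on $\{|x-y|>r\}$. Whatever $u'_t$ is,
\[
H(x_{t+1},y_{t+1})\le H(x_t,y_t)\,e^{-sZ(x_t,y_t,u_t)}.
\]
Since $u_t$ has conditional law $\theta$, it follows that $\E[H(x_{t+1},y_{t+1})\,|\,\mathcal F_t]\le\gamma H(x_t,y_t)+C$. Iteration gives \eqref{repulsion}. \eop

We state the consequences for a linear image of the state, as this form is needed for echo state networks. For a regular system one may take $\pi$ to be the identity, since no $P_x$ has atoms and hence no invariant measure has any.

\begin{proposition}\label{prop:consequences}
Let $P$ be the Foias operator of a continuous driven system on $X$, let $\mu$ be invariant, and let $\pi$ be a linear map on $\R^N$ such that $\pi_*\mu$ has no atoms. Suppose that \eqref{repulsion} holds for all adapted couplings with $\pi x_0\ne\pi y_0$, with every distance $|x-y|$ replaced by $|\pi x-\pi y|$. Then:
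\begin{description}
\item[(a)] There is $r>0$ such that every adapted coupling with $\pi x_0\ne\pi y_0$ almost surely satisfies $\Prob(|\pi x_t-\pi y_t|>r)\ge1/2$ for $t\ge t_0$. The time $t_0$ depends only on the law of $(x_0,y_0)$.
\item[(b)] $P$ is not a strict contraction of $W_\rho$ for any lower semicontinuous metric $\rho$. It is not even $1$-Lipschitz for any continuous metric.
\item[(c)] Let $\tilde g:\tilde U\times X\to X$ be a measurable driven system, with $\tilde U$ Polish and with independent identically distributed inputs, whose Foias operator is $P$. Then it is false that almost every input sequence has a unique solution.
\item[(d)] The filtration of the stationary chain with marginal $\mu$ is not standard.
\end{description}
\end{proposition}

\pf {\bf (a)} By Markov's inequality, for every $\epsilon>0$,
\[
\Prob(|\pi x_t-\pi y_t|\le r)\le\Prob(|\pi x_0-\pi y_0|<\epsilon)+Cr^s(1+\gamma^t\epsilon^{-s}).
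\]
Choose $r$ with $Cr^s=1/4$, then $\epsilon$ small, and then $t_0$ large.

{\bf (b)} By compactness and lower semicontinuity, $\rho$ is bounded below by some $\rho_r>0$ on $\{|\pi x-\pi y|\ge r\}$. If $P$ is $c$-Lipschitz, then \eqref{optimal} and {\bf (a)} give $\rho_r/2\le c^t\rho(x,y)$ whenever $\pi x\ne\pi y$ and $t$ is large. This is impossible for $c<1$. If $c=1$ and $\rho$ is continuous, it is impossible for $y$ close to $x$.

{\bf (c)} There is a stationary process $(x_t,\tilde u_t)_{t\in\mathbb Z}$ in which $x_t$ has law $\mu$, $x_{t+1}=\tilde g(\tilde u_t,x_t)$, and $(\tilde u_j)_{j\ge t}$ is independent of $x_t$ and of the earlier inputs. Suppose that almost every input has a unique solution. Then $x_0$ is almost surely a function of the input. By the independence just stated, $x_0=f(\tilde u_{-1},\tilde u_{-2},\dots)$ for a measurable $f$.

Replace the inputs before time $-m$ by independent copies, and let $(y_t)$ be the solution obtained from $f$. From time $-m$ on, $(x_t,y_t)$ is an adapted coupling with initial law $\mu\otimes\mu$. On the other hand, $f$ can be approximated in $L^1$ by functions of finitely many coordinates, so $y_0\to x_0$ in probability as $m\to\infty$. This contradicts {\bf (a)}.

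{\bf (d)} Take an adapted coupling of two stationary copies whose pasts up to some time are independent. Then $(x_{-m},y_{-m})$ has law $\mu\otimes\mu$ for all large $m$. By {\bf (a)}, $\Prob(|\pi x_0-\pi y_0|>r)\ge1/2$. The criterion of Section \ref{sec:prelim} fails for $f(\mathbf x)=\pi x_0$. \eop

\subsection{The dichotomy}

\begin{theorem}[{\bf The sign of the feedback exponent}]\label{thm:dichotomy}
Consider a regular, transversal, asymptotically stable and irreducible system.
\begin{description}
\item[(i)] If $\kappa<0$, then $P$ is a strict contraction for a H\"older metric. Any two states have an adapted coupling in which $\E|x_t-y_t|$ decays exponentially, and the filtration of the stationary chain is standard.
\item[(ii)] If $\kappa>0$, then the conclusions {\bf (a)}--{\bf (d)} of Proposition \ref{prop:consequences} hold with $\pi$ equal to the identity.
\end{description}
\end{theorem}

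\pf {\bf (i)} The first two claims follow from Theorem \ref{thm:contraction} and \eqref{optimal}. For the third, run two stationary copies independently up to time $-m$ and then use the coupling \eqref{optimal}. As $m\to\infty$, any finite number of fixed coordinates become close in probability. A measurable function of the path is close in probability to a continuous function of finitely many coordinates. So the criterion of Section \ref{sec:prelim} holds.

{\bf (ii)} By Theorem \ref{thm:equality}, $\kappa_-=\kappa>0$. Apply Theorem \ref{thm:repulsion} and Proposition \ref{prop:consequences}. \eop

\section{Uniformly ergodic reservoirs with no contracting metric}\label{sec:examples}

A regular system with $N=1$ has $d=1$, so $\kappa=-\infty$ by Example \ref{ex:delay}. We show that two dimensions suffice for the opposite behaviour. Let $\theta$ be uniform on $U=[-1,1]$, and let $X=[-\frac32,\frac32]^2$. For $\alpha\in(0,1]$ and $\omega\ge4$ put $g(u,x)=(u,G(u,x))$, where
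\begin{equation}\label{planar}
G(u,x)=\frac\alpha{10}\Big(5\sin(\omega x^{(1)}+u)+\sin(\omega x^{(2)}+2u)+\sin(x^{(1)}+3u)+\sin(x^{(2)}+4u)\Big).
\end{equation}
The first two terms stretch the state, in a direction that depends on the input. The last two ensure that distinct states have distinct responses.

\begin{theorem}\label{thm:planar}
There is an absolute constant $C_0$ such that, for all $\alpha\in(0,1]$ and $\omega\ge4$:
\begin{description}
\item[(i)] Every $\tilde g$ that is sufficiently close to $g$ in $C^{10}([-2,2]^3)$ defines a regular, transversal and uniformly ergodic system on $X$, with $\kappa_-\ge\log(\alpha\omega)-C_0$.
\item[(ii)] The system $g$ is irreducible, and $\log(\alpha\omega)-C_0\le\kappa\le\log(\alpha\omega)$.
\end{description}
In particular, both cases of Theorem \ref{thm:dichotomy} occur in this family. If $\alpha\omega>e^{C_0}$, the conclusions {\bf (a)}--{\bf (d)} of Proposition \ref{prop:consequences} hold for all systems in a $C^{10}$ neighbourhood of $g$.
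\end{theorem}

The proof uses the following sublevel set estimate.

\begin{lemma}\label{lem:sublevel}
Let $I=[-\frac32,\frac32]$ and $0<b_1<b_2$. There are $\eta,C>0$ with the following property. Let $p_0(w)$ be the imaginary part of $\sum_{k=1}^4a_ke^{ikw}$, where $b_1\le|(a_1,\dots,a_4)|\le b_2$. If $\|p-p_0\|_{C^8(I)}\le\eta$, then $\Leb\{w\in I:|p(w)|\le\epsilon\}\le C\epsilon^{1/7}$ for all $\epsilon>0$.
\end{lemma}

\noindent\textbf{Proof of the Lemma.\ \ } The vector $(p_0(w),\dots,p_0^{(7)}(w))$ is the image of $(a_ke^{ikw})_k\in\mathbb C^4$ under a fixed real-linear isomorphism. So for small $\eta$ we have $\max_{j\le7}|p^{(j)}|\ge b>0$ on $I$, where $b$ depends only on $b_1$. Also $\|p\|_{C^8}\le C$. Split $I$ into boundedly many intervals on each of which $|p^{(j)}|\ge b/2$ for a single $j\le7$. If $j=0$, the sublevel set in that interval is empty for $\epsilon<b/2$. If $j\ge1$, its measure is at most $C(\epsilon/b)^{1/j}$ by van der Corput's sublevel estimate \cite{CCW}. \quad$\blacktriangledown$

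\medskip
\noindent\textbf{Proof of the Theorem.\ \ (i)} Since $|G|\le4/5$, a small perturbation maps $U\times X$ into $X$. Its first component $w=\tilde g^{(1)}(u,x)$ has $u$-derivative close to $1$, so the system is regular. By the implicit function theorem,
\[
\tilde g(u,x)=(w,\Gamma(w,x)),
\]
where $\Gamma$ is defined on $I\times X$ and is $C^9$-close to $G$. As $|\partial_uG|\le7/5$, we may assume that $|\partial_w\Gamma|\le3/2$. We may also assume that, for each $x$, the density of $w$ is at most $1$, and at least $1/4$ on $I_0=[-\frac9{10},\frac9{10}]$.

{\it Transversality.} The curve $\tilde g(U,y)$ lies in the graph of the $\frac32$-Lipschitz function $\Gamma(\cdot,y)$. Hence
\[
\dist\big(\tilde g(u,x),\tilde g(U,y)\big)\ge\tfrac12|\Gamma(w,x)-\Gamma(w,y)|.
\]
The function $(G(\cdot,x)-G(\cdot,y))/|x-y|$ has the form of $p_0$ in Lemma \ref{lem:sublevel}. Its coefficients are bounded by $C\alpha\omega$. For $j=1,2$ we have
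\[
|a_{j+2}|=\frac{\alpha}{10}\,\frac{|e^{ix^{(j)}}-e^{iy^{(j)}}|}{|x-y|}\ge\frac{\alpha}{20}\,\frac{|x^{(j)}-y^{(j)}|}{|x-y|},
\]
because $|x^{(j)}-y^{(j)}|\le3$. So the coefficient vector has norm at least $\alpha/20$. Replacing $G$ by $\Gamma$ changes the quotient by at most $C\|\Gamma-G\|_{C^9}$ in $C^8(I)$. The lemma gives \eqref{transversal} with $a=1/7$.

{\it The lower exponent.} The vector $B$ is parallel to $(1,\partial_w\Gamma)$, and $Ae$ equals $(0,D_x\Gamma\,e)$ modulo $B$. Thus $\dist(Ae,\im B)\ge\frac12|D_x\Gamma\,e|$. For $e\in\mathbb S$, the function $D_xG(\cdot,x)e/(\alpha\omega)$ has the form of $p_0$, with a coefficient vector of norm between $1/10$ and $1$. For a small enough perturbation the lemma applies to $D_x\Gamma\,e/(\alpha\omega)$, with absolute constants. Hence $m_1\ge\log(\alpha\omega)-C_0$, and \eqref{lower} gives the bound on $\kappa_-$.

{\it Uniform ergodicity.} Two steps from $x$ lead to $(w_1,f(w_0))$, where
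\[
f(w_0)=\Gamma\big(w_1,(w_0,\Gamma(w_0,x))\big).
\]
The pair $(w_0,w_1)$ has density at least $1/16$ on $I_0^2$. Fix $w_1\in I_0$. As $w_0$ runs through $I_0$, the phase $\omega w_0+w_1$ covers a full period. The first term in \eqref{planar} has amplitude $5$, while the other three add up to at most $3$. So $f(I_0)$ contains $I_1=[-\frac\alpha{10},\frac\alpha{10}]$. The map $f$ is $L$-Lipschitz, with $L$ independent of $x$ and $w_1$. Hence $\Leb(I_0\cap f^{-1}(S))\ge\Leb(S)/L$ for Borel sets $S\subset I_1$. Consequently $P^2\delta_x$ dominates $(16L)^{-1}$ times Lebesgue measure on $I_0\times I_1$, for every $x$.

\medskip
\noindent{\bf (ii)} For $g$ itself, the two-step map $(u_0,u_1)\mapsto x_2$ is real-analytic and its image has positive area. Its Jacobian is therefore non-zero almost everywhere. So every $P^2\delta_x$, and hence $\mu$, is absolutely continuous.

In the coordinate given by the slope, the map of Proposition \ref{prop:twist} is $\Psi=(u,G,\partial_uG)$. Its Jacobian is the Wronskian in $u$ of $\partial G/\partial x^{(1)}$ and $\partial G/\partial x^{(2)}$. These are non-zero trigonometric polynomials with frequencies in $\{1,3\}$ and in $\{2,4\}$, respectively. They are linearly independent, so the Wronskian has isolated zeros. The system is thus irreducible. Finally, $\kappa\ge\kappa_-$, and the zero control gives $\kappa\le\log\sup\|A\|\le\log(\alpha\omega)$.

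The last statement follows from {\bf (i)}, Theorem \ref{thm:repulsion} and Proposition \ref{prop:consequences}. \eop

The openness in Theorem \ref{thm:planar} lets us pass to the standard architecture.

\begin{theorem}[{\bf Echo state networks}]\label{thm:esn}
There is an echo state network $r_{t+1}=\tanh(\mathsf Ar_t+\mathsf Cu_t+\mathsf b)$, with independent scalar inputs uniform on $[-1,1]$, such that:
\begin{description}
\item[(i)] It is uniformly ergodic on its whole state space $[-1,1]^n$.
\item[(ii)] Its Foias operator is not a strict Wasserstein contraction for any lower semicontinuous metric.
\item[(iii)] No measurable driven system with independent identically distributed inputs in a Polish space and with the same Foias operator has the echo state property for almost every input.
\item[(iv)] The filtration of its stationary states is not standard.
\end{description}
\end{theorem}

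\pf Fix $\alpha=1$ and $\omega>\max\{4,e^{C_0}\}$. Let $f$ be a smooth compactly supported function with $|f|\le1$ that equals $\sin$ on $[-2\omega-10,2\omega+10]$. The function
\[
z\longmapsto\frac12\int f'(\tau)\tanh(\beta(z-\tau))\,d\tau
\]
is the convolution of $f$ with the probability density $\frac\beta2\cosh^{-2}(\beta z)$. It converges to $f$ in $C^{10}(\R)$ as $\beta\to\infty$. For fixed $\beta$, the Riemann sums of the integral converge in the same norm. So there are finite sums $\sigma(z)=\sum_ic_i\tanh(\beta(z-\tau_i))$ that are arbitrarily close to $f$ in $C^{10}(\R)$ and satisfy $|\sigma|\le11/10$ on $\R$.

Define $\tilde g$ by replacing $\sin$ with $\sigma$ in \eqref{planar}, and the first component $u$ with $\epsilon^{-1}\tanh(\epsilon u)$. For a good approximation $\sigma$ and a small $\epsilon$, Theorem \ref{thm:planar} applies to $\tilde g$ and gives $\kappa_->0$. Moreover, $\tilde g(U\times\R^2)\subset X$, and there are matrices such that
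\[
\tilde g(u,x)=\mathsf L\tanh(\mathsf Vx+\mathsf Cu+\mathsf b).
\]
Take the network with $\mathsf A=\mathsf V\mathsf L$. Then $x_t=\mathsf Lr_t$ satisfies $x_{t+1}=\tilde g(u_t,x_t)$, and $x_1\in X$ for every $r_0$. The laws of $x_3$ dominate a common non-zero measure. So do the laws of $r_4=\tanh(\mathsf Vx_3+\mathsf Cu_3+\mathsf b)$. This proves {\bf (i)}.

The set $X'=\{r\in[-1,1]^n:\mathsf Lr\in X\}$ is compact and convex and has non-empty interior. It is forward invariant and carries the invariant measure. The image of that measure under $\mathsf L$ is invariant for $\tilde g$, so it has no atoms. The map $\mathsf L$ sends adapted couplings of the network on $X'$ to adapted couplings of $\tilde g$. By Theorem \ref{thm:repulsion}, Proposition \ref{prop:consequences} applies on $X'$ with $\pi=\mathsf L$. A contracting metric on the cube would restrict to one on $X'$, which proves {\bf (ii)}. The proofs of {\bf (c)} and {\bf (d)} involve only stationary copies of the chain, and these stay in $X'$. This gives {\bf (iii)} and {\bf (iv)}. \eop

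\begin{remark}
The obstruction is caused by causality and not by slow mixing. In the planar example $P^2$ is a strict contraction in total variation. Two copies can therefore be made to meet, provided that the first of two consecutive inputs of one copy is chosen with knowledge of both inputs of the other. A reservoir receives its inputs one at a time and cannot do this.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For regular systems, the {\bf feedback exponent} determines the reach of the contraction method of \cite{MO} among H\"older metrics. An asymptotically stable Foias operator is contractive for such a metric exactly when $\kappa<0$, and this includes reservoirs with a positive Lyapunov exponent. For transversal irreducible systems with $\kappa>0$, the failure is a property of the {\bf Foias operator itself}. It persists for all lower semicontinuous metrics and for all driven systems that realize the operator, and it is compatible with uniform ergodicity.

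Several questions remain open. We do not decide the critical case $\kappa=0$ for metrics that are not H\"older. Our criterion for irreducibility covers only $d=N-1$; in other dimensions the repulsion theorem can be applied through the bound \eqref{lower}. An echo state network is not transversal in its own coordinates, since some state direction is always cancelled by the input. This is why Theorem \ref{thm:esn} passes through a linear image of the state. The network in that theorem is designed and not randomly generated, and it would be interesting to find the sign of $\kappa$ for the random networks used in practice.

\end{document}
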